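\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of De la Pe\~{n}a Type Inequalities\\ for Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De la Pe\~{n}a type inequalities control a martingale by the sum of its squared jumps. Liu, Ulyanov and Wang proved such an inequality for stochastic integrals of multivariate point processes whose jumps are at least $-1$. We give a short proof of their theorem, valid for every purely discontinuous local martingale with jumps at least $-1$. It consists of an elementary integral, one use of the chain rule and Ville's maximal inequality. Neither the compensator of the jumps nor a Dol\'{e}ans-Dade exponential is needed. Their three other inequalities follow, under the original hypotheses, after one integration by parts, and two of them come with better constants. As an application, we sharpen their bounds for $\Lambda$-coalescents that come down from infinity, when $\Lambda$ has no mass at $0$ or $1$.
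\end{abstract}

\section{Introduction}

Consider a martingale $S=(S_n)_{n\ge0}$ with $S_0=0$ and square integrable increments $\xi_i=S_i-S_{i-1}$. Its fluctuations can be measured by either of the sums
\[
\langle S,S\rangle_n=\sum_{i=1}^n\EE[\xi_i^2\mid\mathcal F_{i-1}],\qquad [S,S]_n=\sum_{i=1}^n\xi_i^2 .
\]
Freedman \cite{f} bounded the tail of $S$ in terms of the first sum when the increments are bounded. De la Pe\~{n}a used the second sum, and assumed symmetry in place of boundedness.

\begin{theorem}[De la Pe\~{n}a \cite{d}]
If the increments are conditionally symmetric, then for $x,v>0$,
\[
\PP\big(S_n\ge x,\ [S,S]_n\le v^2\big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.
\]
\end{theorem}

Bercu and Touati \cite{bt} obtained inequalities that involve both sums and require no symmetry. Fan, Grama and Liu showed that the second sum alone suffices when the increments are bounded from below.

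\begin{theorem}[Fan, Grama and Liu {\cite[Corollary 2.3]{fgl}}]\label{fglthm}
If $\xi_i\ge-1$ for all $i$, then for $x,v>0$,
\[
\PP\big(S_k\ge x,\ [S,S]_k\le v^2\text{ for some }k\le n\big)\le\Big(\frac{v^2+x}{v^2}\Big)^{v^2}e^{-x}.
\]
\end{theorem}

In continuous time, exponential bounds involving squared jumps were studied by Barlow, Jacka and Yor \cite{bjy} and by Dzhaparidze and van Zanten \cite{dv}. Liu, Ulyanov and Wang \cite{luw} extended Theorem \ref{fglthm} to stochastic integrals of multivariate point processes, without assuming quasi-left continuity. Their theorem is the subject of this paper.

We work on a stochastic basis satisfying the usual conditions and use the terminology of \cite{js}. Let $(T_k,Z_k)_{k\ge1}$ be a multivariate point process with real marks, let $\mu$ be its counting measure and let $\nu$ be the compensator of $\mu$. For a predictable function $W$, put
\[
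a_t=\nu(\{t\}\times\RR),\qquad \hat W_t=\int_\RR W(t,z)\,\nu(\{t\},dz),\qquad
\widetilde W_t=\int_\RR W(t,z)\,\mu(\{t\},dz)-\hat W_t .
\]

\begin{definition}
We write $W\in G_{loc}(\mu)$ if $\widetilde W$ is well defined and $(\sum_{s\le\cdot}\widetilde W_s^2)^{1/2}$ is locally integrable. In that case $W\ast(\mu-\nu)$ denotes the purely discontinuous local martingale with jumps $\widetilde W$.
\end{definition}

Throughout, $M$ is a purely discontinuous local martingale, so that $M_0=0$, and
\[
Q_t=\sum_{s\le t}(\Delta M_s)^2<\infty .
\]
The case considered in \cite{luw} is $M=W\ast(\mu-\nu)$. We use two classical facts.

\smallskip
\emph{The chain rule} \cite[I.4.57]{js}. If $X$ is a semimartingale with $X_0=0$ and no continuous martingale part, then
\begin{equation}\label{chain}
e^{X_t}=1+\int_0^te^{X_{s-}}\,dX_s+\sum_{s\le t}e^{X_{s-}}\big(e^{\Delta X_s}-1-\Delta X_s\big).
\end{equation}
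This is It\^{o}'s formula without its second order term. For paths of finite variation, such as those of $W\ast\mu-W\ast\nu$, it is the ordinary chain rule for Stieltjes integrals.

\smallskip
\emph{Ville's inequality} (\cite{ville}; see also \cite[Lemma 1]{hrms}). A nonnegative local martingale $L$ with $L_0=1$ is a supermartingale by Fatou's lemma, and so
\begin{equation}\label{ville}
\PP\Big(\sup_{t\ge0}L_t\ge e^b\Big)\le e^{-b},\qquad b\in\RR .
\end{equation}

The proof in \cite{luw} expands a process $U=e^{\lambda M-cQ}$ by \eqref{chain} and computes the compensator of the resulting sum over jumps. It then checks that the Dol\'{e}ans-Dade exponential of this compensator is positive, divides $U$ by it, and applies It\^{o}'s formula again to the quotient. Our observation is that one can stop after the first expansion. Every term of the sum over jumps is nonpositive, so the sum can be discarded, and what remains is a local martingale lying above $U$.

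The ingredients are not new. The expansion \eqref{expand} below is the first step in \cite{luw}, and the scalar inequality \eqref{scalar}, which we reprove in one line, is due to Fan, Grama and Liu \cite{fgl}. Dominating an exponential process by a nonnegative supermartingale is the method systematized by Howard, Ramdas, McAuliffe and Sekhon \cite{hrms}.

We know of no written proof of the continuous-time theorem other than that of \cite{luw}, but a shorter one can be assembled from known tools by comparing $U$ with
\[
\mathcal E(\lambda M)_t=e^{\lambda M_t}\prod_{s\le t}(1+\lambda\Delta M_s)e^{-\lambda\Delta M_s}.
\]
This is the analogue of the capital process in \cite{wr}; related estimates for stochastic exponentials appear in \cite{lm,so}. That route also uses \eqref{scalar} and \eqref{ville}. In addition it needs the theorem of Dol\'{e}ans-Dade \cite[I.4.61]{js}, whose proof establishes the convergence of the product and then uses It\^{o}'s formula to show that it solves a linear equation. Our argument uses \eqref{chain} in place of that theorem, so there is no product to construct and no equation to solve.

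Section 2 proves the main theorem and then the three other inequalities of \cite{luw}. Section 3 treats $\Lambda$-coalescents.

\section{The main results and their proofs}

The following statement contains Theorem 2.1 of \cite{luw}.

\begin{theorem}\label{main}
Let $M$ be a purely discontinuous local martingale, for instance $M=W\ast(\mu-\nu)$ with $W\in G_{loc}(\mu)$. Assume $\Delta M\ge-1$. Then for $x>0$ and $v>0$,
\[
\PP\Big(M_t\ge x,\ \sum_{s\le t}(\Delta M_s)^2\le v^2\text{ for some }t>0\Big)\le\Big(\frac{v^2+x}{v^2}\Big)^{v^2}e^{-x}.
\]
\end{theorem}

\begin{proof}
Put $\lambda=x/(v^2+x)\in(0,1)$ and $c=-\lambda-\log(1-\lambda)>0$. For $y\ge-1$,
\begin{equation}\label{scalar}
\lambda y-\log(1+\lambda y)=\int_0^\lambda\frac{ry^2}{1+ry}\,dr\le\int_0^\lambda\frac{ry^2}{1-r}\,dr=cy^2 ,
\end{equation}
that is, $e^{\lambda y-cy^2}\le1+\lambda y$. Apply \eqref{chain} to $U=e^{\lambda M-cQ}$. Since $Q$ is the sum of its jumps, the terms linear in $Q$ cancel, and
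\begin{equation}\label{expand}
U_t=\underbrace{1+\lambda\int_0^tU_{s-}\,dM_s}_{L_t}\;+\;\sum_{s\le t}U_{s-}\Big(e^{\lambda\Delta M_s-c(\Delta M_s)^2}-1-\lambda\Delta M_s\Big).
\end{equation}
The process $L$ is a local martingale, because $U_-$ is predictable and locally bounded. Each term of the sum is nonpositive by \eqref{scalar}, so $L\ge U>0$. If $M_t\ge x$ and $Q_t\le v^2$, then
\[
L_t\ge U_t\ge e^{\lambda x-cv^2}=e^{x}\Big(\frac{v^2}{v^2+x}\Big)^{v^2},
\]
and \eqref{ville} finishes the proof.
\end{proof}

\begin{remark}
The comparison $U\le L$ is made jump by jump along each path. It does not matter whether a jump occurs at a predictable time, which is why $\nu$, $a$ and $\hat W$ never appear.
\end{remark}

This completes the proof of the main theorem. The other three inequalities of \cite{luw} do not assume $\Delta M\ge-1$. Their statements involve the compensator $\nu^M$ of the jump measure of $M$. For $\lambda>0$ put
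\[
h_\lambda(y)=e^{\lambda y-\lambda^2y^2/2}-1-\lambda y,\qquad
A(\lambda)=h_\lambda\ast\nu^M,\qquad \langle M,M\rangle=y^2\ast\nu^M ,
\]
where $g\ast\nu^M_t=\int_0^t\int_\RR g(y)\,\nu^M(ds,dy)$ and $\langle M,M\rangle$ may be infinite.

To see that $A(\lambda)$ is well defined, note that $|h_\lambda(y)|\le C_\lambda\min(|y|,y^2)$. The process $Q^{1/2}$ is locally integrable \cite[I.4.55]{js}, so there are stopping times $\tau_n\uparrow\infty$ with $Q_{\tau_n-}\le n$ and $\EE Q_{\tau_n}^{1/2}<\infty$. The variation of $H=\sum_{s\le\cdot}h_\lambda(\Delta M_s)$ on $[0,\tau_n]$ is at most $C_\lambda(n+Q_{\tau_n}^{1/2})$. Hence $H$ has locally integrable variation, and $A(\lambda)$ is its compensator.

The next proposition takes the place of \cite[Proposition 2.1]{luw}. It uses the ordinary exponential of $A(\lambda)$ instead of the stochastic one.

\begin{proposition}\label{prop}
For every purely discontinuous local martingale $M$, every $\lambda>0$ and every $b\in\RR$,
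\[
\PP\Big(\lambda M_t-\frac{\lambda^2}{2}Q_t-A(\lambda)_t\ge b\text{ for some }t>0\Big)\le e^{-b}.
\]
\end{proposition}

\begin{proof}
Write $A=A(\lambda)$, $U=e^{\lambda M-\lambda^2Q/2}$ and $G=e^{-A}$, and let $R$ be the local martingale $\lambda M+H-A$. Identity \eqref{expand} holds for all $\lambda$ and $c$, with no condition on the jumps. For $c=\lambda^2/2$ it reads $dU=U_-(dR+dA)$. The process $G$ is predictable and of finite variation, hence locally bounded, and integration by parts \cite[I.3.10 and I.4.49]{js} gives
\[
d(GU)=G\,dU+U_-\,dG=GU_-\,dR+U_-\,(G\,dA+dG).
\]
By \eqref{chain}, the measure $G\,dA+dG$ is purely atomic, and its mass at $s$ is $G_s(1+\Delta A_s-e^{\Delta A_s})\le0$. Therefore
\[
0<G_tU_t\le1+\int_0^tG_sU_{s-}\,dR_s .
\]
The right side is a local martingale, and \eqref{ville} applies.
\end{proof}

\begin{theorem}\label{gauss}
Let $M$ be a purely discontinuous local martingale with $A(\lambda)_t\le0$ for all $t>0$ and $\lambda>0$. Then for $x>0$ and $v>0$,
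\[
\PP\big(M_t\ge x,\ Q_t\le v^2\text{ for some }t>0\big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.
\]
\end{theorem}

\begin{proof}
Take $\lambda=x/v^2$ and $b=x^2/(2v^2)$ in Proposition \ref{prop}.
\end{proof}

\begin{remark}
Suppose $M=W\ast(\mu-\nu)$. The jump of $M$ at time $s$ is $W(s,Z_k)-\hat W_s$ if $s=T_k$, and $-\hat W_s$ otherwise. Compensating the two kinds of jumps as in \cite[II.1.33]{js} gives, for $g=h_\lambda$ and for $g(y)=y^2$,
\[
g\ast\nu^M_t=g(W-\hat W)\ast\nu_t+\sum_{s\le t}(1-a_s)\,g(-\hat W_s).
\]
Thus $A(\lambda)$ is the process $\widetilde S(\lambda)$ of \cite{luw}, except that the exponent in the last sum is printed there with $+\lambda^2\hat W_s^2/2$. That sign only makes $\widetilde S(\lambda)$ larger. With either sign, the hypothesis $\widetilde S(\lambda)\le0$ implies $A(\lambda)\le0$, so Theorem \ref{gauss} contains \cite[Theorem 2.2]{luw}.
\end{remark}

We turn to the inequalities for ratios. For $x\ge0$, $\alpha\in\RR$, $\beta>0$ and $v>0$, put
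\[
\kappa=x^2\Big(\alpha\beta+\frac{\beta^2v^2}{2}\Big).
\]
Theorems 2.3 and 2.4 of \cite{luw} bound the next two probabilities by $e^{-\kappa/2}$ and $e^{-\kappa/4}$ respectively. All these bounds are trivial when $\kappa\le0$, so the following results imply theirs.

\begin{theorem}\label{ratio1}
For every purely discontinuous local martingale $M$ and all $x\ge0$, $\alpha\in\RR$, $\beta>0$, $v>0$,
\[
\PP\big(M_t\ge(\alpha+\beta Q_t)x,\ Q_t\ge\langle M,M\rangle_t+v^2\text{ for some }t>0\big)\le e^{-\kappa}.
\]
\end{theorem}

\begin{proof}
We may assume $x>0$. Take $\lambda=\beta x$. We have $e^{z-z^2/2}\le1+z$ for $z\ge0$, and $e^z\le1+z+z^2/2$ for $z\le0$. Hence
\begin{equation}\label{hbound}
h_\lambda(y)\le\frac{\lambda^2y^2}{2}\mathbf 1_{\{y<0\}},
\end{equation}
and so $A(\lambda)\le\lambda^2\langle M,M\rangle/2$. At any time $t$ at which the two conditions hold,
\[
\lambda M_t-\frac{\lambda^2}{2}Q_t-A(\lambda)_t\ge\lambda x(\alpha+\beta Q_t)-\frac{\lambda^2}{2}Q_t-\frac{\lambda^2}{2}(Q_t-v^2)=\kappa .
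\]
Now apply Proposition \ref{prop} with $b=\kappa$.
\end{proof}

\begin{theorem}\label{ratio2}
Let $M$ be a purely discontinuous local martingale with $A(\lambda)_t\le0$ for all $t>0$ and $\lambda>0$. Then for all $x\ge0$, $\alpha\in\RR$, $\beta>0$, $v>0$,
\[
\PP\big(M_t\ge(\alpha+\beta Q_t)x,\ Q_t\ge v^2\text{ for some }t>0\big)\le e^{-\kappa}.
\]
\end{theorem}

\begin{proof}
Again assume $x>0$ and take $\lambda=\beta x$. The two conditions give
\[
\lambda M_t-\frac{\lambda^2}{2}Q_t-A(\lambda)_t\ge\lambda x\alpha+\frac{\lambda^2}{2}Q_t\ge\kappa ,
\]
and Proposition \ref{prop} applies.
\end{proof}

\section{Application}

We revisit the example of \cite[Section 3]{luw}, in the setting of Limic and Talarczyk \cite{lt}. Let $\Lambda$ be a probability measure on $[0,1]$ with $\Lambda(\{0\})=\Lambda(\{1\})=0$. Assume that the $\Lambda$-coalescent comes down from infinity, which means that its number of blocks $N_t$ is finite for all $t>0$.

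The coalescent is driven by a Poisson random measure $\pi$ on $\RR_+\times[0,1]\times[0,1]^{\mathbb N}$ with intensity $\bar\pi=ds\,y^{-2}\Lambda(dy)\,d\mathbf x$, where $d\mathbf x$ is the law of a sequence of independent uniform variables. At an atom $(s,y,\mathbf x)$ the number of blocks drops by $f(N_{s-},y,\mathbf x)$, where
\[
f(k,y,\mathbf x)=\big(\#\{j\le k:x_j\le y\}-1\big)^+ .
\]
Define the speed $w_t$ by
\[
\int_{w_t}^\infty\frac{dq}{\Psi(q)}=t,\qquad \Psi(q)=\int_0^1\big((1-y)^q-1+qy\big)\frac{\Lambda(dy)}{y^2},
\]
and put
\[
M_t=\int_{(0,t]\times[0,1]\times[0,1]^{\mathbb N}}\frac{f(N_{s-},y,\mathbf x)}{w_s}\,d(\pi-\bar\pi).
\]
The second factorial moment of the binomial law gives $\int f(k,y,\mathbf x)^2\,d\mathbf x\le k(k-1)y^2$, and $\EE\sup_{s>0}(N_s/w_s)^2<\infty$ by \cite[Lemma 2.2]{lt}. Hence $M$ is well defined and is a purely discontinuous martingale with $\EE M_t^2<\infty$. The measure $\pi$ may have infinitely many atoms in a bounded time interval, which Section 2 allows.

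\begin{theorem}
Under these assumptions on $\Lambda$, for all $x>0$, $\alpha\in\RR$, $\beta>0$ and $v>0$,
\begin{align*}
\PP\big(M_t\ge x,\ Q_t\le v^2\text{ for some }t>0\big)&\le\exp\Big\{-\frac{x^2}{2v^2}\Big\},\\
\PP\big(M_t\ge(\alpha+\beta Q_t)x,\ Q_t\ge v^2\text{ for some }t>0\big)&\le\exp\Big\{-x^2\Big(\alpha\beta+\frac{\beta^2v^2}{2}\Big)\Big\}.
\end{align*}
\end{theorem}

\begin{proof}
The jumps of $M$ are nonnegative, so \eqref{hbound} gives $A(\lambda)\le0$. Apply Theorems \ref{gauss} and \ref{ratio2}.
\end{proof}

Both bounds sharpen those of \cite[Theorem 3.1]{luw}. The first does so because $x-v^2\log(1+x/v^2)\le x^2/(2v^2)$. The second concerns a larger event and has twice the exponent.

\end{document}
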